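# Rotating Waves of the Arrow-Hurwicz Method for the Unforced Navier-Stokes Equations in a Disc or an Annulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** For small data and a relaxation parameter $\rho\le1$, the convergence theorem of Du and Huang for the Arrow-Hurwicz method requires the pressure step $\rho/\alpha$ to be less than twice the viscosity $\nu$. Linear stability allows steps up to $(4/\rho-2)\nu$. We show that, for the unforced no-slip Navier-Stokes equations in a disc or an annulus, convergence from every starting point requires $\rho/\alpha\le6\nu$. For every linearly stable choice of parameters with $\rho/\alpha>6\nu$ and every large $k$, we construct an exact orbit of the iteration that has $k$-fold symmetry, has velocity of $H^1$-norm comparable to $k$, and rotates rigidly forever. Among linearly stable parameters, the constant 6 is exact for orbits of this kind. On a thin annulus with inf-sup constant $\beta$, it follows that globally convergent parameters have linearized convergence factor at least $1-24\beta^2$, although $(1-\beta)/(1+\beta)$ is attainable locally.

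**AMS subject classifications:** 65N12, 65N22, 76D05

**Key words:** Arrow-Hurwicz method, Navier-Stokes equations, rotating waves, global convergence, lower bounds.

## 1 Introduction

We ask how far the parameter condition in the convergence theory of the Arrow-Hurwicz method can be relaxed for the following problem.

**Problem P.** Find $(u,p)\in V\times Q:=H_0^1(\Omega)^2\times L^2_0(\Omega)$ such that
$$\nu(\nabla u,\nabla w)+N(u;u,w)-(p,\operatorname{div}w)=\langle f,w\rangle\quad\forall w\in V,\qquad \operatorname{div}u=0.$$

Here $\Omega\subset\mathbb R^2$ is the annulus $\{a<|x|<1\}$, or the unit disc, in which case we put $a=0$. The trilinear form is the usual skew-symmetric one,
$$N(u;v,w)=\tfrac12((u\cdot\nabla)v,w)-\tfrac12((u\cdot\nabla)w,v)=\langle\mathcal N(u,v),w\rangle,$$
where $\mathcal N(u,v)=(u\cdot\nabla)v+\frac12(\operatorname{div}u)v$. We write $\|\cdot\|$ for the $L^2$-norm, equip $V$ with $\|\nabla\cdot\|$, and denote dual norms by $\|\cdot\|_{-1}$. The inf-sup constant is $\beta$. With the parameters normalized as in [6], the method is as follows.

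**Algorithm 1.** Fix $\rho,\alpha>0$ and $(u^0,p^0)\in V\times Q$. For $n\ge0$, compute $(u^{n+1},p^{n+1})\in V\times Q$ from
$$-\nu\rho^{-1}\Delta(u^{n+1}-u^n)-\nu\Delta u^n+\mathcal N(u^n,u^{n+1})+\nabla p^n=f,$$
$$p^{n+1}=p^n-\rho\alpha^{-1}\operatorname{div}u^{n+1}.$$

Temam [14] applied this method to the Navier-Stokes equations, and Chen, Huang and Sheng [3] proved a mesh-independent geometric rate. Du and Huang [6] extended the analysis to abstract nonlinear saddle-point problems. Put
$$\sigma=\frac{\rho^2}{\alpha\nu},\qquad \Lambda=\nu^{-2}\|N\|\,\|f\|_{-1},$$
where $\|N\|$ is the norm of the form on $V$. For problem P, condition (3.4) of [6] becomes
$$|1-\rho|+\rho\Lambda+\sigma/2<1.\tag{1.1}$$
If $\rho\le1$, this says $\rho/\alpha<2\nu(1-\Lambda)$. The theorem in [6] is stated for the Stokes starting pair, but its proof needs only a bound on the initial error, so (1.1) gives convergence from every starting pair. Later work treats virtual elements [5], and arbitrary starting pairs with inhomogeneous boundary data [1]. Other authors modify the iteration to improve its convergence [8, 13].

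These results give sufficient conditions. The Stokes iteration, on the other hand, is geometrically convergent exactly when
$$\sigma<4-2\rho,\tag{1.2}$$
that is, when $\rho/\alpha<(4/\rho-2)\nu$. The ratio between the two bounds is unbounded as $\rho\to0$, and for small $\beta$ the fast parameters lie in the gap. Linear counterexamples, such as those used for primal-dual methods in [2], cannot be obtained from the Stokes problem in this gap. We know of no earlier non-convergent Navier-Stokes orbit there with $\Lambda=0$.

We take $f=0$, so that $\Lambda=0$ and the unique solution is zero. Let $R_\gamma$ be the rotation that replaces the polar angle $\varphi$ by $\varphi+\gamma$ in scalar functions and in the polar components of vector fields. A *$k$-fold rotating wave* is an orbit of Algorithm 1 of the form
$$(u^n,p^n)=(R_{n\gamma}u,R_{n\gamma}p),$$
where $u\ne0$ and $(u,p)$ is invariant under $R_{2\pi/k}$. Our main result is that, under (1.2), *$k$-fold rotating waves with $\|\nabla u\|=O(k)$ exist for arbitrarily large $k$ if and only if $\rho/\alpha>6\nu$.* We deduce that, as a condition for global convergence with $f=0$, the bound on the pressure step in (1.1) can be improved by at most a factor of 3 for each $\rho\le1$. The starting pairs we construct are large. We make no claim of divergence from the Stokes starting pair, which is exact when $f=0$.

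The mechanism is a feedback loop. The iterates are not divergence-free, so they can carry compression waves. A strong swirl makes one such wave neutrally stable on a thin ring, and the wave in turn drives the swirl. This resembles acoustic streaming [11] and vortex-wave interaction [9], although here it is created by the solver. The profile of the wave solves the one-dimensional Schrödinger-Newton equations studied in [4]. We pass from the profile to an exact orbit by a reduction in the spirit of [7].

Section 2 contains the linear estimates and the nonexistence result. The waves are constructed in Section 3. Section 4 gives the consequences for global convergence, convergence rates and finite elements, and Section 5 concludes.

## 2 The iteration around a swirling flow

From now on $f=0$. With $m=1-\rho$, $v^n=\rho u^n/\nu$ and $q^n=\rho^2p^n/\nu^2$, Algorithm 1 becomes
$$-\Delta(v^{n+1}-mv^n)+\mathcal N(v^n,v^{n+1})+\nabla q^n=0,\qquad q^{n+1}=q^n-\sigma\operatorname{div}v^{n+1}.\tag{2.1}$$
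By the Lax-Milgram lemma, this defines a smooth map on $V\times Q$. Its derivative at zero is the Stokes iteration, denoted by $\mathcal S$. Spaces are complexified when needed.

### 2.1 The dispersion relation

Define
$$\chi_b(\zeta)=(\zeta-1)(\zeta-m)+\sigma b\zeta,\qquad\chi=\chi_1,\qquad\kappa(\zeta)=-i(\zeta+\tfrac12)(\zeta-1).$$
Let $B=\operatorname{div}:V\to Q$. The spectrum of $BB^*$ lies in $[\beta^2,1]$ and contains both endpoints. Laplacians of test functions are eigenfunctions for the eigenvalue 1. The next lemma is standard.

**Lemma 2.1.** *The spectrum of $\mathcal S$ consists of $m$ and the roots of $\chi_b$ for $b\in\operatorname{spec}(BB^*)$. It lies in the open unit disc if and only if (1.2) holds. In that case, for $|\zeta|=1$, the operator*
$$(v,q)\mapsto\big(-(\zeta-m)\Delta v+\nabla q,\ (\zeta-1)q+\sigma\zeta\operatorname{div}v\big)$$
*is invertible from $V\times Q$ to $V'\times Q$. The preimage of $(F,0)$ satisfies*
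$$\|(v,q)\|:=\|\nabla v\|+\|q\|\le C_S\|F\|_{-1},$$
*with $C_S$ independent of $\zeta$.*

*Proof.* On $\ker B\times\{0\}$, the map $\mathcal S$ is multiplication by $m$. On the orthogonal complement, polar decomposition identifies it with the matrix
$$\begin{pmatrix}m&\sqrt b\\-\sigma m\sqrt b&1-\sigma b\end{pmatrix}$$
evaluated at $b=BB^*$. The characteristic polynomial of this matrix is $\chi_b$. Both roots lie in the open disc exactly when $|m|<1$ and $0<\sigma b<2(1+m)$. Eliminating $v$ reduces the last assertion to the inversion of $\chi_b(\zeta)$, which is bounded away from zero for $|\zeta|=1$ and $b\in[\beta^2,1]$. ∎

We assume (1.2) until the end of Section 3. In particular, zero is locally attracting.

**Lemma 2.2.** *Consider the equation $\chi(\zeta)=t\kappa(\zeta)$ with $|\zeta|=1$ and $t\in\mathbb R$. If $\sigma\le6\rho$, it has no solution. If $\sigma>6\rho$, its solutions are $(e^{i\theta_*},T)$ and $(e^{-i\theta_*},-T)$, where*
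$$\cos\theta_*=\frac{2+2\rho-\sigma}{2-4\rho},\quad0<\theta_*<\pi,\qquad T=2\rho\cot\frac{\theta_*}2.\tag{2.2}$$
*In the latter case, $\operatorname{Im}(\chi/\kappa)(e^{i\theta})$ has a simple zero at $\theta_*$.*

*Proof.* We have $\chi(1)=\sigma$ and $\kappa(1)=0$. For $\zeta=e^{i\theta}\ne1$, direct calculation gives
$$\frac{\chi(\zeta)}{\kappa(\zeta)}=\frac{3\sigma\cot(\theta/2)-(6-4\rho)\sin\theta+i\,[\,2+2\rho-\sigma-(2-4\rho)\cos\theta\,]}{5+4\cos\theta}.$$
The bracket is affine in $\cos\theta$. It equals $4-2\rho-\sigma>0$ at $\cos\theta=-1$ and $6\rho-\sigma$ at $\cos\theta=1$. It therefore vanishes for some $\zeta\ne1$ exactly when $\sigma>6\rho$, which forces $\rho<1/2$. Substitution gives (2.2). ∎

### 2.2 The equations of a rotating wave

Let $k\ge3$. Denote by $V_j$ and $Q_j$ the subspaces on which $R_\gamma$ acts as $e^{ijk\gamma}$. They are mutually orthogonal for different $j$. Let $V_{\rm osc}$ be the closed sum of the $V_j$ with $j\ne0$.

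**Lemma 2.3.** *For $v\in V_{\rm osc}$,*
$$\|v/r\|\le2k^{-1}\|\nabla v\|,\qquad\|v\|_{L^4}\le Ck^{-3/4}\|\nabla v\|.$$
*Consequently, the norm of $N$ on $V_{\rm osc}$ is at most $Ck^{-3/2}$.*

*Proof.* The Cartesian components of $v$ contain only angular frequencies of modulus at least $k-1$. This gives the first bound.

Multiply $v$ by an angular cutoff that equals 1 on a sector of opening $2\pi/k$, is supported in three such sectors, and has gradient at most $Ck/r$. By symmetry and the first bound, the product $\tilde v$ satisfies $\|\tilde v\|^2\le Ck^{-3}\|\nabla v\|^2$ and $\|\nabla\tilde v\|^2\le Ck^{-1}\|\nabla v\|^2$. Ladyzhenskaya's inequality gives
$$\|v\|_{L^4}^4\le Ck\|\tilde v\|^2\|\nabla\tilde v\|^2\le Ck^{-3}\|\nabla v\|^4.$$
The bound on $N$ follows from Hölder's inequality. ∎

Write $\gamma=\theta/k$, $z=e^{i\theta}$ and $\tau=R_\gamma$. A rotating wave of (2.1) is a solution of
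$$-\Delta(\tau v-mv)+\mathcal N(v,\tau v)+\nabla q=0,\qquad\tau q-q+\sigma\operatorname{div}\tau v=0.\tag{2.3}$$
Split $v=W+U$, with $W\in V_0$ and $U=\sum_{j\ne0}v_j$. The second equation gives $\operatorname{div}W=0$, so $W$ is azimuthal. In the variable $\xi=r^2$, we write
$$W=\frac{k\Gamma(\xi)}r e_\varphi.\tag{2.4}$$
Then $W\in V$ if and only if $\Gamma\in H^1_0(a^2,1)$, and $\|\nabla W\|^2=4\pi k^2\int\Gamma_\xi^2\,d\xi$.

Since $\Delta W=4kr\Gamma_{\xi\xi}e_\varphi$ and $(W\cdot\nabla)W$ is radial, the azimuthal mean of the first equation is
$$-\Gamma_{\xi\xi}=\mu[U]:=-\frac1{8\pi\rho kr}\int_0^{2\pi}\mathcal N(U,\tau U)\cdot e_\varphi\,d\varphi,\qquad\Gamma(a^2)=\Gamma(1)=0.\tag{2.5}$$
By Lemma 2.3,
$$\|\mu[U]-\mu[\tilde U]\|_{L^1(d\xi)}\le Ck^{-2}(\|\nabla U\|+\|\nabla\tilde U\|)\|\nabla(U-\tilde U)\|.\tag{2.6}$$
For $j\ne0$, the pair $(v_j,q_j)$ solves the linear problem
$$\begin{aligned}-(\zeta-m)\Delta v+\zeta(W\cdot\nabla)v+(v\cdot\nabla)W+\tfrac12(\operatorname{div}v)W+\nabla q&=F,\\(\zeta-1)q+\sigma\zeta\operatorname{div}v&=0\end{aligned}\tag{2.7}$$
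in $V_j\times Q_j$. Here $\zeta=z^j$, and $F=F_j[U]$ is the $j$th component of $-\mathcal N(U,\tau U)$.

Conversely, (2.5) and (2.7) yield a solution of (2.3). Indeed, by (2.5) the remaining rotation-invariant residual annihilates divergence-free fields, so it is the gradient of an element of $Q_0$.

### 2.3 Uniform estimates for the Fourier modes

Put $\delta_0=1/(16C_S)$. Fix $M>0$ and a radial cutoff $\eta\in C_c^\infty(\{a<r<1\})$ with $0\le\eta\le1$. In this subsection, $W$ is given by (2.4) with a real $\Gamma\in H^1_{\rm loc}(a^2,1)$ that need not vanish at the endpoints. We assume that, for some $d\ge1/k$,
$$|\Gamma|\le M,\qquad(1-\eta)|\Gamma|\le\delta_0,\qquad|((v\cdot\nabla)W,w)|\le d\|\nabla v\|\|\nabla w\|\quad\forall v,w\in V_{\rm osc}.\tag{2.8}$$
Constants, including the smallness thresholds for $d$, may depend on $M,\eta,\rho,\sigma$ and $\Omega$. They do not depend on $k$, on $j\ne0$, or on $\zeta$ with $|\zeta|=1$.

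**Lemma 2.4.** *If $d$ is small, the operator in (2.7) is Fredholm of index zero, and every solution satisfies*
$$\|(v,q)\|\le C(\|F\|_{-1}+\|\eta q\|).$$

*Proof.* Lemma 2.3 gives
$$\|\zeta(W\cdot\nabla)v+\tfrac12(\operatorname{div}v)W\|_{-1}\le4\|\Gamma\nabla v\|.$$
In these two terms, split $W=\eta W+(1-\eta)W$. The first part maps $V_j$ boundedly into $L^2$, and hence compactly into $V_j'$. The second part, together with $(v\cdot\nabla)W$, has norm at most $4\delta_0+d\le1/(2C_S)$. Lemma 2.1 now gives the Fredholm property and
$$\|(v,q)\|\le C(\|F\|_{-1}+\|\eta\nabla v\|).\tag{2.9}$$

Next, divide the first equation of (2.7) by $\zeta$, test with $\eta^2v$, and take real parts. We have $\operatorname{Re}(1-m/\zeta)\ge1-|m|$ and $\operatorname{Re}((W\cdot\nabla)v,\eta^2v)=0$. The second equation gives $|\operatorname{div}v|\le2|q|/\sigma$, and Lemma 2.3 gives $\|v\|\le2d\|\nabla v\|$. Hence
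$$\|\eta\nabla v\|^2\le C\|(v,q)\|\big(\|F\|_{-1}+\|\eta q\|+d\|(v,q)\|\big).$$
Insert this into the square of (2.9) and use Young's inequality. ∎

Let $s=\log r$ and $D_j=j^2-k^{-2}\partial_s^2$. We write elements of $Q_j$ as $q=\hat q(s)e^{ijk\varphi}$.

**Lemma 2.5.** *Suppose that $(v,q)$ solves (2.7) with right-hand side $F+r^{-1}(\partial_\varphi q^\circ)e_\varphi$, where $q^\circ\in Q_j$. Then there is $Z\in L^2(\mathbb R,ds)$ such that*
$$\chi(\zeta)D_j(\eta\hat q-Z)=j\kappa(\zeta)\Gamma\eta\hat q+\sigma\zeta j^2\eta\hat q^\circ\quad\text{on }\mathbb R,\tag{2.10}$$
$$\|Z\|\le C\big(\|F\|_{-1}+d\|(v,q)\|\big).$$

*Proof.* Since $\operatorname{div}W=0$,
$$\operatorname{div}((W\cdot\nabla)v)=\operatorname{div}\big((v\cdot\nabla)W+(\operatorname{div}v)W\big).$$
Take the divergence of the first equation of (2.7) and eliminate $\operatorname{div}v$ by the second. With $\tilde F=F-(1+\zeta)(v\cdot\nabla)W$, we obtain on $\{a<r<1\}$
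$$\chi\Delta q+jk^2r^{-2}\kappa\Gamma q+\sigma\zeta j^2k^2r^{-2}q^\circ=\sigma\zeta\operatorname{div}\tilde F.$$
Test with $\Phi=k^{-2}\eta g(s)e^{ijk\varphi}$, where $g\in H^2(\mathbb R)$. The Fourier transform gives
$$j^2\|g\|+|j|k^{-1}\|g'\|+k^{-2}\|g''\|\le C\|D_jg\|.$$
Thus $\|\nabla^2\Phi\|\le C\|D_jg\|$, and the commutator satisfies $\|[D_j,\eta]g\|\le Ck^{-1}\|D_jg\|$. Since $dx=r^2ds\,d\varphi$, the distribution
$$\chi D_j(\eta\hat q)-j\kappa\Gamma\eta\hat q-\sigma\zeta j^2\eta\hat q^\circ$$
acts on $g$ with bound $C(\|\tilde F\|_{-1}+k^{-1}\|q\|)\|D_jg\|$. The claim follows because $D_j:H^2\to L^2$ is an isomorphism and $|\chi|$ is bounded below on the unit circle. ∎

**Lemma 2.6.** *Let $t_0$ be such that $\chi(\zeta)\ne t\kappa(\zeta)$ for all $|\zeta|=1$ and $t\in[-t_0,t_0]$. If $\sup|\Gamma|\le t_0|j|$ and $d$ is small, then (2.7) has a unique solution, and $\|(v,q)\|\le C\|F\|_{-1}$. The constants also depend on $t_0$.*

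*Proof.* Extend $\Gamma$ by zero. By Lemma 2.5, $g=\eta\hat q-Z$ belongs to $H^2(\mathbb R)$ and solves $\chi D_jg-j\kappa\Gamma g=j\kappa\Gamma Z$. If $g\neq0$, the real number $t=j(\Gamma g,g)/(D_jg,g)$ satisfies $|t|\le t_0$. Testing with $g$ gives
$$|\chi-t\kappa|\,j^2\|g\|^2\le C|j|\,\|Z\|\|g\|.$$
By compactness, $|\chi-t\kappa|$ is bounded below. Hence $\|\eta q\|\le C\|Z\|$. Lemmas 2.4 and 2.5 give the estimate, and the Fredholm property gives existence. ∎

### 2.4 Nonexistence below the threshold

**Theorem 2.1.** *Assume $f=0$, (1.2) and $\rho/\alpha\le6\nu$. For every $M$ there is $k_0$ such that, for $k\ge k_0$, Algorithm 1 has no $k$-fold rotating wave with $\|\nabla u\|\le Mk$.*

*Proof.* After changing $M$, we may suppose that $v$ solves (2.3) with $\|\nabla v\|\le Mk$ and $M\ge1$. Then
$$|\Gamma(\xi)|\le M\operatorname{dist}(\xi,\{a^2,1\})^{1/2}.$$
By Lemma 2.3, (2.8) holds with $d=CMk^{-1/2}$ and a cutoff independent of $k$. By Lemma 2.2, we may apply Lemma 2.6 with $t_0=M$ to every $j\ne0$. Summing squares gives
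$$\|\nabla U\|\le Ck^{-3/2}\|\nabla U\|^2\le CMk^{-1/2}\|\nabla U\|.$$
Thus $U=0$ for large $k$, and (2.5) gives $W=0$. ∎

## 3 Existence of rotating waves

In this section $6\rho<\sigma<4-2\rho$. The modes $j=\pm1$ can now be resonant, and we first study the problem that governs their profile.

### 3.1 The limit problem

Let $Y=\{\psi\in H^1(\mathbb R):|y|^{1/2}\psi\in L^2\}$. This space embeds compactly in $L^2(\mathbb R)$. Minimize
$$\int\psi'^2\,dy+\frac14\iint|y-y'|\psi(y)^2\psi(y')^2\,dy\,dy'$$
over real even $\psi\in Y$ with $\|\psi\|=1$. By Jensen's inequality, the double integral is at least $\int|y|\psi^2$. Hence a nonnegative minimizer $\psi_*$ exists (cf. [4]). For some $E_*\in\mathbb R$ it solves
$$\psi_*''=\Pi\psi_*,\qquad\Pi(y)=\int_0^yG_*-E_*,\qquad G_*(y)=\int_{-\infty}^y\psi_*^2-\frac12.$$
It is smooth and positive, and it decays exponentially with its derivatives. The operator $-\partial_y^2+\Pi$ has compact resolvent, and its kernel is spanned by $\psi_*$.

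Let $\mathcal X=L^\infty(\mathbb R;\mathbb R)\times\mathbb C\times\mathbb R\times\mathbb R$, regarded as a real Banach space with the maximum norm. Its closed balls are compact and metrizable in the weak-* topology. Let $\mathcal B_\delta$ be the closed ball of radius $\delta$ about $X_*=(G_*,E_*,1,\frac12)$.

For $X=(G,E,A,\omega)$, put $P(y)=\int_0^yG$ and seek $(\psi_X,c_X)\in Y\times\mathbb C$ solving
$$-\psi''+(P-E)\psi=c\psi_*,\qquad(\psi,\psi_*)=A.\tag{3.1}$$
Define
$$\mathcal R(X)=\Big(G-\int_{-\infty}^y|\psi_X|^2+\omega\|\psi_X\|^2,\ \ c_X,\ \ \|\psi_X\|^2-1,\ \ \operatorname{Re}(\psi_X,\psi_*')\Big)\in\mathcal X.$$
Note that $\mathcal R(X_*)=0$.

**Lemma 3.1.** *For every small $\delta>0$, the following hold.*

1. *For $X\in\mathcal B_\delta$, the linear operator in (3.1) is invertible. The map $X\mapsto(\psi_X,c_X)$ is continuous from the weak-* topology to the norm topology of $L^2\times\mathbb C$.*
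2. *The map $\mathcal R$ is injective on $\mathcal B_\delta$, and its image contains a closed ball $\mathcal B'$ about zero. Both $\mathcal R$ and $\mathcal R^{-1}:\mathcal B'\to\mathcal B_\delta$ are continuous in the norm and in the weak-* topologies.*

*Proof.* At $X_*$, the operator in (3.1) is an isomorphism from $Y\times\mathbb C$ onto $Y'\times\mathbb C$, by the Fredholm alternative. It depends affinely and continuously on $X$. Hence its inverse is bounded and smooth near $X_*$. Weak-* convergence of $G$ implies locally uniform convergence of $P$. Compactness of $Y\subset L^2$ and uniqueness then give part 1, and also the weak-* continuity of $\mathcal R$.

The derivative $\mathcal R'(X_*)$ is the identity plus a compact operator. We show that it is injective. Let $(\dot G,\dot E,\dot A,\dot\omega)$ lie in its kernel, and let $g$ be the corresponding variation of $\psi_X$. Since $\dot A=(g,\psi_*)$ is real, the third component gives $\dot A=0$. The second component gives
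$$-g''+\Pi g+\Theta\psi_*=0,\qquad\Theta=\int_0^y\dot G-\dot E.$$
Testing the imaginary part with $\psi_*$ shows that $\operatorname{Im}\dot E=0$. Then $\operatorname{Im}g$ is a multiple of $\psi_*$ orthogonal to $\psi_*$, so $g$ is real. With the remaining components, we obtain
$$g''=\Pi g+\Theta\psi_*,\qquad\Theta''=2\psi_*g,\qquad(g,\psi_*)=(g,\psi_*')=0.\tag{3.2}$$

We use an ODE comparison argument of the kind employed in [10]. Scaling and translation give two solutions of the differential equations in (3.2):
$$(2\psi_*+y\psi_*',\ 2\Pi+y\Pi')\quad\text{(even)},\qquad(\psi_*',\ \Pi')\quad\text{(odd)}.$$
For any solution, $w=g/\psi_*$ and $J=\psi_*g'-g\psi_*'$ satisfy
$$w'=J/\psi_*^2,\qquad J'=\psi_*^2\Theta,\qquad\Theta''=2\psi_*^2w.$$
This system preserves nonnegativity of $(w,J,\Theta,\Theta')$ for $y\ge0$.

Subtract from the even part of $(g,\Theta)$ a multiple of the first solution, so that the data at zero become $(0,0,\Theta(0),0)$. Subtract from the odd part a multiple of the second, so that they become $(0,J(0),0,0)$. In either case, if the remaining datum were nonzero, one of $\pm J$ would be positive and nondecreasing on $(0,\infty)$. This is impossible, since $J\in L^1$.

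So $(g,\Theta)$ is a combination of the two displayed solutions. Since $(2\psi_*+y\psi_*',\psi_*)=3/2$, the orthogonality conditions force $g=\Theta=0$. It follows that $\dot G$, $\dot E$ and $\dot\omega$ vanish.

The inverse function theorem now applies. Weak-* continuity of the inverse follows because $\mathcal R$ is a continuous injection on a weak-* compact set. ∎

### 3.2 The resonant mode

Put $\ell=1-a^2$. For $X\in\mathcal B_\delta$, with $\delta\le1/10$, define
$$\xi_0=1-\ell\omega,\qquad\ell_0=\ell\omega(1-\omega),\qquad\varepsilon=\Big(\frac{\ell_0}{2\xi_0k^2}\Big)^{1/3},\qquad\lambda=\frac1{k^2\varepsilon^2}=\frac{2\xi_0\varepsilon}{\ell_0}.$$
Both $\varepsilon$ and $\lambda$ are comparable to $k^{-2/3}$. Introduce the variable $y$ by $\xi=\xi_0e^{2\varepsilon y}$, so that $D_1=1-\lambda\partial_y^2$.

By Lemma 2.2 and the inverse function theorem, for large $k$ there is a unique real pair $(\Gamma_0,\theta)$ near $(T,\theta_*)$ such that
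$$\Gamma_0\,\kappa(z)/\chi(z)=1+\lambda E,\qquad z=e^{i\theta}.$$
It differs from $(T,\theta_*)$ by $O(\lambda)$. Define $W$ by (2.4), with
$$\Gamma(\xi)=\Gamma_0\Big(1-\frac1{\ell_0}\int_{\xi_0}^\xi G(y(\xi'))\,d\xi'\Big)=\Gamma_0\Big(1-\lambda\int_0^ye^{2\varepsilon t}G(t)\,dt\Big).\tag{3.3}$$
Since $G_*(\pm\infty)=\pm\frac12$, we have $|\Gamma-\Gamma_*|\le C\delta+o(1)$ uniformly as $k\to\infty$, where
$$\Gamma_*(\xi)=\frac{2T}{\ell}\min\{\xi-a^2,\ 1-\xi\}.\tag{3.4}$$

Let $\delta_1=\min\{\delta_0/2,T/4\}$, and choose $\eta$ equal to 1 where $\Gamma_*\ge\delta_1$. Now fix $\delta$ so small that Lemma 3.1 holds and $|\Gamma-\Gamma_*|\le\delta_1$ for large $k$. Since $|\nabla W|\le Ck/r^2$, Lemma 2.3 shows that (2.8) holds with $M=5T/4$ and $d=C/k$. Thus Lemma 2.6 applies to all $|j|\ge2$, with $t_0=5T/8$.

For $q\in Q_1$, define its *profile* by $\psi(y)=K^{-1}\eta\hat q$, where
$$K^2=\frac{2\rho\sigma^2Tk^2}{\xi_0\,\varepsilon\,\ell_0\,|e^{i\theta_*}-1|^2\sin\theta_*}.$$
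Norms of profiles are taken in $L^2(dy)$, so $\|\eta q\|$ is comparable to $k\|\psi\|$. We replace the equation of the first mode by the following problem.

**Problem P$_k$.** Given $X$ and $F\in V_1'$, find $(v,q,c)\in V_1\times Q_1\times\mathbb C$ such that $(\psi,\psi_*)=A$ and (2.7) holds with $\zeta=z$ and right-hand side
$$F+r^{-1}(\partial_\varphi q^\circ)e_\varphi,\qquad q^\circ=c\,\frac{\lambda K\chi(z)}{\sigma z}\,\psi_*(y)e^{ik\varphi}.$$

**Lemma 3.2.** *For large $k$, problem P$_k$ is uniquely solvable for every $X\in\mathcal B_\delta$. Consider any sequence of data with $k\to\infty$, $X\in\mathcal B_\delta$ and $\|F\|_{-1}=o(k^{1/3})$. Then*
$$\|\psi-\psi_X\|+|c-c_X|\to0.$$
*Moreover, eventually $\|(v,q)\|\le C_1k$, with $C_1$ independent of the sequence.*

*Proof.* By Lemma 2.3, the added force has dual norm at most $C\lambda k|c|$. Lemma 2.4 shows that the problem has index zero and that
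$$\|(v,q)\|\le C\big(\|F\|_{-1}+\lambda k|c|+k\|\psi\|\big).\tag{3.5}$$
It suffices to argue along subsequences, so let $X$ converge weak-* to $X_\infty$.

First consider solutions with $\|\psi\|+|c|$ bounded and with arbitrary values of $(\psi,\psi_*)$. By (3.5), the function $Z$ in Lemma 2.5 satisfies
$$\|Z/K\|_{L^2(dy)}\le Ck^{-1}(\|F\|_{-1}+1)=o(\lambda).$$
Let $I\subset(a^2,1)$ be a fixed compact interval containing the support of $\eta$. Since $\psi=0$ outside $I$, we may replace $\Gamma$ by zero there in (2.10). Then $g=\psi-Z/K$ belongs to $H^2(\mathbb R)$ and solves
$$-g''+\big((1+\lambda E)P_k-E\big)g=c\eta\psi_*+o(1)\quad\text{in }L^2(dy),\tag{3.6}$$
where
$$P_k(y)=\int_0^ye^{2\varepsilon t}G(t)\,dt\quad\text{if }\xi\in I,\qquad P_k(y)=\lambda^{-1}\quad\text{otherwise}.$$
On $I$, the factor $e^{2\varepsilon y}$ is bounded above and below by positive constants. Also $G(y)\operatorname{sgn}y\ge1/4$ outside a fixed bounded set. Hence
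$$P_k\ge c_0\min\{|y|,\lambda^{-1}\}-C$$
for some $c_0>0$. Testing (3.6) with $g$ and taking real parts gives
$$\int\big(|g'|^2+\min\{|y|,\lambda^{-1}\}|g|^2\big)\,dy\le C.$$
The functions $g$ are therefore precompact in $L^2$, with limits in $Y$. Furthermore, $P_k$ converges locally uniformly to the potential $P$ of $X_\infty$, and $\eta\to1$ locally in $y$. Thus a subsequence of $(\psi,c)$ converges in $L^2\times\mathbb C$ to a solution of the differential equation in (3.1) for $X_\infty$.

Suppose now that the homogeneous problems had nontrivial solutions for arbitrarily large $k$, or that $\|\psi\|+|c|$ were unbounded for the given data. Normalize so that $\|\psi\|+|c|=1$; in the homogeneous case this is possible by (3.5). The limit would be a nontrivial solution of (3.1) with $A=0$, contrary to Lemma 3.1. So the problem is uniquely solvable, $(\psi,c)$ is bounded, and its limit is $(\psi_{X_\infty},c_{X_\infty})$. Lemma 3.1 and (3.5) finish the proof. ∎

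We next compute the force that the wave exerts on the swirl. Its sign is what makes the construction possible.

**Lemma 3.3.** *In the situation of Lemma 3.2, let $U=v+\bar v+U'$, where $U'\in V_{\rm osc}$ is real and $\|\nabla U'\|=o(k)$. Then*
$$\Big\|\mu[U]-\frac T{\ell_0}|\psi_X(y)|^2\frac{dy}{d\xi}\Big\|_{L^1(a^2,1)}\to0.$$

*Proof.* Again let $X$ converge weak-* to $X_\infty$. Fix $\psi^\sharp\in C_c^\infty(\mathbb R)$ and put
$$q^\sharp=K\psi^\sharp(y)e^{ik\varphi},\qquad v^\sharp=\frac{i(z-1)r}{\sigma zk}\,q^\sharp e_\varphi.$$
The second equation of (2.7) holds exactly. We have $\|q^\sharp\|=O(k)$ and $\|v^\sharp\|=O(1)$, and each radial derivative costs a factor $O(k^{2/3})$. The left-hand side of the first equation is therefore
$$\frac{ikq^\sharp}{\sigma zr}\big(\chi(z)-\Gamma\kappa(z)\big)e_\varphi+O(k^{5/3})\quad\text{in }L^2.$$
On the support of $q^\sharp$ we have $\chi-\Gamma\kappa=O(\lambda)$. By Lemma 2.3, the whole expression is $O(k^{2/3})$ in $V_1'$. Applying Lemma 2.4 to the difference gives
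$$\|\nabla(v-v^\sharp)\|\le Ck\|\psi-\psi^\sharp\|+o(k).\tag{3.7}$$

Write $v^\sharp+\overline{v^\sharp}=we_\varphi$. The azimuthal component of $\mathcal N(we_\varphi,\tau we_\varphi)$ is
$$r^{-1}\big(w\,\partial_\varphi\tau w+\tfrac12(\partial_\varphi w)\,\tau w\big).$$
Its angular mean is $-kr^{-1}|v^\sharp|^2\sin\theta$. By the choice of $K$,
$$\mu[v^\sharp+\overline{v^\sharp}]=\frac{|v^\sharp|^2\sin\theta}{4\rho r^2}=(1+o(1))\frac T{\ell_0}|\psi^\sharp|^2\frac{dy}{d\xi}.$$
Use (2.6) and (3.7), let $k\to\infty$, and then let $\psi^\sharp\to\psi_{X_\infty}$ in $L^2$. ∎

### 3.3 The exact orbit

**Theorem 3.1.** *Assume $f=0$, (1.2) and $\rho/\alpha>6\nu$. For every sufficiently large $k$, Algorithm 1 has a $k$-fold rotating wave with*
$$C^{-1}k\le\|\nabla u\|\le Ck.$$
*Its angle $\gamma$ satisfies $k\gamma=\theta_*+O(k^{-2/3})$. Its rotation-invariant part is $\nu k\Gamma(r^2)e_\varphi/(\rho r)$, where $\Gamma\to\Gamma_*$ uniformly as $k\to\infty$. Here $\theta_*$ and $\Gamma_*$ are given by (2.2) and (3.4).*

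*Proof.* For $U\in V_{\rm osc}$, let $U'$ denote its part in the modes $|j|\ge2$. Define
$$\mathcal U_k=\{U\in V_{\rm osc}\text{ real}:\ \|\nabla U\|\le3C_1k,\ \|\nabla U'\|\le k^{2/3}\}.$$
The set $\mathcal B_\delta\times\mathcal U_k$ is convex. It is compact and metrizable in the product of the weak-* and weak topologies.

*Step 1: the oscillating part.* Let $(X,U)\in\mathcal B_\delta\times\mathcal U_k$, and take $\theta$ and $W$ as in Section 3.2. Products of the modes $\pm1$ have no component in the first mode. Hence Lemma 2.3 gives
$$\Big(\sum_{j\ne0}\|F_j[U]\|_{-1}^2\Big)^{1/2}\le Ck^{1/2},\qquad\|F_1[U]\|_{-1}\le Ck^{-3/2}\,k\,k^{2/3}=Ck^{1/6}.$$
Let $(v_1,q_1,c)$ solve problem P$_k$ with $F=F_1[U]$, and let $\psi$ be its profile. For $j\ge2$, let $(v_j,q_j)$ solve (2.7) with $\zeta=z^j$ and $F=F_j[U]$. Put
$$U^+=\sum_{j\ge1}(v_j+\bar v_j).$$
Lemmas 2.6 and 3.2 give $\|\nabla(U^+)'\|\le Ck^{1/2}$ and $\|\nabla v_1\|\le C_1k$. Thus $U^+\in\mathcal U_k$ for large $k$. The pressures $q_j$ are also square summable.

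*Step 2: the swirl.* Let $\Gamma^+$ solve (2.5) with source $\mu=\mu[U^+]$. Explicitly,
$$\Gamma^+_\xi(\xi)=\int_{a^2}^1\frac{1-\xi'}\ell\,\mu\,d\xi'-\int_{a^2}^\xi\mu\,d\xi'.$$
The family $\{\psi_X\}$ is compact in $L^2$, so by Lemma 3.3 the source concentrates at $\xi_0$. Uniformly in $\xi$, $X$ and $U$, we obtain
$$\Gamma^+_\xi=\frac T{\ell_0}\Big(\omega\|\psi_X\|^2-\int_{-\infty}^y|\psi_X|^2\Big)+o(1),\qquad\Gamma^+(\xi_0)=T\|\psi_X\|^2+o(1).\tag{3.8}$$
Define
$$\mathcal R_k(X,U)=\Big(\frac{\ell_0}{\Gamma_0}(\Gamma^+-\Gamma)_\xi,\ \ c,\ \ \frac{\Gamma^+(\xi_0)}{\Gamma_0}-1,\ \ \operatorname{Re}(\psi,\psi_*')\Big).$$
The first component is regarded as a function of $y$. Where $\xi(y)\notin(a^2,1)$, we set it equal to the first component of $\mathcal R(X)$. By (3.3), (3.8) and Lemma 3.2,
$$\sup_{\mathcal B_\delta\times\mathcal U_k}\|\mathcal R_k(X,U)-\mathcal R(X)\|_{\mathcal X}\to0.\tag{3.9}$$
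Consequently, for large $k$,
$$(X,U)\longmapsto\Big(\mathcal R^{-1}\big(\mathcal R(X)-\mathcal R_k(X,U)\big),\ U^+\Big)\tag{3.10}$$
maps $\mathcal B_\delta\times\mathcal U_k$ into itself.

*Step 3: continuity.* Fix $k$, and let $(X_n,U_n)$ converge to $(X,U)$ in the stated topology. Then all scalar parameters converge. On compact subsets of $\{a<r<1\}$, we have $W_n\to W$ uniformly and $\nabla W_n\to\nabla W$ weak-* in $L^\infty$. Since $V\subset L^4$ is compact, $\mathcal N(U_n,\tau_nU_n)$ converges weakly to $\mathcal N(U,\tau U)$.

The solutions in Step 1 are bounded. Their weak limits solve the limiting linear problems, as one sees by testing with smooth fields compactly supported in $\{a<r<1\}$. Such fields are dense in $V$, also for the disc. By uniqueness, $U_n^+$ and $q_{1,n}$ converge weakly and $c_n$ converges, each to its value at $(X,U)$.

It follows that $\mu[U_n^+]\to\mu[U^+]$ in distributions. By (2.6), the functions $\Gamma_n^+$ are uniformly Lipschitz. They therefore converge uniformly to $\Gamma^+$, and their derivatives converge weak-*. Thus $\mathcal R_k$ is continuous, and by Lemma 3.1 so is (3.10).

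*Step 4: conclusion.* The Schauder-Tychonoff theorem gives a fixed point of (3.10). There $U^+=U$ and $\mathcal R_k=0$, so $c=0$ and $\Gamma=\Gamma^+$. Hence (2.5) holds, and (2.7) holds for all $j\ne0$, the negative modes following by conjugation. So $v=W+U$ solves (2.3) with a suitable real $q\in Q$.

By (3.9), $\mathcal R(X)\to0$ at these fixed points. Therefore $X\to X_*$ in norm and $\Gamma\to\Gamma_*$ uniformly. Since $\Gamma_\xi$ is bounded and $\Gamma(\xi_0)\to T$, the norm $\|\nabla W\|$ is comparable to $k$. Finally, $\|\nabla v\|^2=\|\nabla W\|^2+\|\nabla U\|^2$ and $u=\nu v/\rho$. ∎

**Remark 3.1.** For example, take the disc with $\rho=1/4$ and $\alpha=1/(40\nu)$. Then $\sigma=5/2$, $\theta_*=\pi/2$ and $T=1/2$. The wave concentrates near $r=1/\sqrt2$ and moves by about a quarter of a wavelength at each step.

## 4 Some applications

### 4.1 A necessary condition for global convergence

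We no longer assume (1.2).

**Theorem 4.1.** *Let $\Omega$ be the disc or an annulus, and let $f=0$. If $\rho/\alpha>6\nu$, there is a starting pair from which Algorithm 1 does not converge. If $\rho\le1$ and $\rho/\alpha<2\nu$, it converges from every starting pair.*

The second assertion is the case $\Lambda=0$ of the argument in [6]. We include it for comparison.

*Proof.* Testing (2.1) with $v^{n+1}$ and using the pressure update gives
$$\sigma^{-1}\big(\|q^{n+1}\|^2-\|q^n\|^2\big)=\sigma\|\operatorname{div}v^{n+1}\|^2-2\|\nabla v^{n+1}\|^2+2m(\nabla v^n,\nabla v^{n+1}).\tag{4.1}$$
Let $\sigma>6\rho$. If (1.2) holds, Theorem 3.1 gives an orbit of constant nonzero norm. It cannot converge, since zero is the only fixed point.

Otherwise $\sigma\ge\max\{4-2\rho,2\rho\}=2+2|m|$. Start from $v^0=0$ and a radial $q^0\ne0$. The iteration commutes with rotations and reflections, so all the $v^n$ are radial fields, and $\|\operatorname{div}v^n\|=\|\nabla v^n\|$. The right-hand side of (4.1) is then at least $|m|(\|\nabla v^{n+1}\|^2-\|\nabla v^n\|^2)$. Summing gives $\|q^n\|\ge\|q^0\|$ for all $n$.

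Now let $\rho\le1$ and $\sigma<2\rho$. By (4.1), the quantity $\sigma^{-1}\|q^n\|^2+m\|\nabla v^n\|^2$ decreases at each step by at least $(2\rho-\sigma)\|\nabla v^{n+1}\|^2$. Hence $v^n\to0$, and (2.1) with the inf-sup condition gives $q^n\to0$. ∎

### 4.2 A lower bound for the convergence factor

**Theorem 4.2.** *Let $\Omega$ be the disc or an annulus, and let $f=0$. If Algorithm 1 converges from every starting pair, then the spectral radius of $\mathcal S$ is at least $1-24\beta^2$. If $\beta<1/6$, which holds for $a>5/6$, the choice*
$$\rho=\frac{4\beta}{(1+\beta)^2},\qquad\sigma=\frac4{(1+\beta)^2}\tag{4.2}$$
*gives spectral radius $(1-\beta)/(1+\beta)$, but produces $k$-fold rotating waves for all large $k$.*

*Proof.* Global convergence implies $\sigma\le6\rho$, by Theorem 4.1. Put $b=\beta^2$. If $\rho\le24b$, the eigenvalue $m$ is at least $1-24b$. If $\rho>24b$, then
$$\chi_b(1)>0,\qquad\chi_b(1-12b)\le-12b(\rho-12b)+\sigma b<0.$$
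So $\chi_b$ has a root in $(1-12b,1)$, and Lemma 2.1 gives the lower bound.

The values (4.2) are Polyak's heavy-ball parameters [12]. They give $\sqrt m=(1-\beta)/(1+\beta)$ and $|1+m-\sigma b|\le2\sqrt m$ for all $b\in[\beta^2,1]$. Hence all roots of $\chi_b$ have modulus $\sqrt m$, and (1.2) holds. Since $\sigma/\rho=1/\beta>6$, Theorem 3.1 applies.

Finally, for $a\ge1/2$, test the inf-sup condition with $q=x_1$. We have $\|\nabla q\|\le2\|q\|$, and the radial Poincaré inequality gives $\|v\|\le(1-a)\|\nabla v\|/(\pi\sqrt a)$. Thus $\beta\le2(1-a)/(\pi\sqrt a)\le1-a$. ∎

### 4.3 Finite element methods

Let $V_h\times Q_h\subset V\times Q$ be finite-dimensional spaces whose orthogonal projections converge strongly to the identity as $h\to0$. Let $(u_h^n,p_h^n)$ be generated by the Galerkin version of Algorithm 1.

**Theorem 4.3.** *Under the assumptions of Theorem 3.1, there are starting pairs $(u_h^0,p_h^0)$, bounded in $V\times Q$ uniformly in $h$, and a constant $c_0>0$ such that*
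$$\lim_{h\to0}\|\nabla u_h^n\|=c_0\quad\text{for every }n.$$
*In particular, the number of steps needed to halve the velocity error tends to infinity as $h\to0$.*

*Proof.* Start from the projections of a rotating wave $(u^0,p^0)$. Suppose that $(u_h^n,p_h^n)\to(u^n,p^n)$. The forms
$$\nu\rho^{-1}(\nabla\cdot,\nabla\cdot)+N(u_h^n;\cdot,\cdot)$$
are uniformly coercive and converge in norm, and the right-hand sides converge in $V'$. Céa's lemma gives $u_h^{n+1}\to u^{n+1}$, and the pressure update gives $p_h^{n+1}\to p^{n+1}$. The claim follows by induction, with $c_0=\|\nabla u^0\|$. ∎

**Remark 4.1.** In the generalized Arrow-Hurwicz method for the continuous MHD problem of [6, Section 4.1], a zero magnetic field remains zero when the forces vanish. On the disc, the orbits of Theorem 3.1 are therefore also non-convergent orbits of that iteration, with $\nu$ the reciprocal of the hydrodynamic Reynolds number.

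## 5 Conclusions

For the unforced Navier-Stokes equations in a disc or an annulus, global convergence of the Arrow-Hurwicz method requires $\rho/\alpha\le6\nu$. A pressure step of the order of the viscosity is thus forced by the actual convection term, and on thin annuli this excludes the accelerated rate of the Stokes iteration.

Within the linearly stable range, 6 is the exact threshold for $k$-fold rotating waves of size $O(k)$ with $k$ large. We have not shown that it is the exact threshold for global convergence. For $\rho<1$, the linearly stable parameters with $2\nu\le\rho/\alpha\le6\nu$ remain undecided, as do domains without rotational symmetry.
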